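# The Cost of Unsynchronized Asset Switches in Hybrid-Inspired Optimization: A Cubic Dwell-Time Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The assets of a team that solves a resource allocation problem online wear out and must be replaced. Stability results for this setting limit the switching rate of the whole team, whereas a battery life constrains a single asset. We ask how long each asset must stay in service when the team runs the Laplacian-gradient hybrid-inspired heavy ball method. If replacements are synchronized, a dwell time independent of the network suffices. If the $n$ drones of a relay keep their own clocks, the required dwell time is $\Theta(n^3)$, provided the condition number is a large constant and the lower damping level is light. This holds however large the upper damping level is. More generally, $k$ clocks require $\Theta(kn^2)$ once $k$ exceeds a constant multiple of $\log n$, and this logarithmic threshold has the correct order.

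## I. INTRODUCTION

A team of drones relaying data must optimize its formation while its members are being replaced. Baradaran, Le, and Teel [1] model this as a resource allocation problem with a switching objective, solved by a Laplacian version of the hybrid-inspired heavy ball method (HiHBM) of [2]. Building on [3], they prove that an Omega-limit set is semiglobally practically asymptotically stable when the switching signal of the team has a sufficiently large average dwell time. An operator, however, is usually told only how long each drone lasts. We ask what service life guarantees stability, and whether it matters that the replacements are coordinated.

The multiple Lyapunov function method [4], extended to distinct equilibria in [5], gives a sufficient service life of order $n^3$ for a relay of $n$ drones. It charges a constant factor for each of $n$ replacements and recovers it at the slowest decay rate, which has order $n^{-2}$. This looks wasteful, since a replacement affects one coordinate and the slowest mode is spread over the whole relay. Sufficient conditions with one clock per subsystem appear in [6], and an example in [7] shows that the chatter bound can decide stability. Replacements in first-order resource allocation are studied in [8]. None of these works determines how the necessary service life grows with the team.

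In this paper, we show that the order $n^3$ is necessary, even when all objectives have the same minimizer. We also prove a sufficient condition that, unlike the classical one, does not involve the network. The lower bound uses a moving front of replacements that amplifies a localized wave. Amplification by space-time modulation is known in dynamic materials [9], [10]. Here there are three further difficulties: each site may switch only once per passage, the wave must not activate the high damping of HiHBM, and the gain must survive a pause of order $n^3$.

## II. NOTATIONS

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\mathbf 1$ for the vector of ones, and $\mathsf e_i$ for a coordinate vector. The matrix $\mathcal L$ is the Laplacian of a connected undirected graph, $\mathcal L^\dagger$ is its pseudoinverse, and $\nu$ is its smallest positive eigenvalue. The *relay* is the path on $\{1,\dots,n\}$ with unit weights. Its Laplacian has eigenvalues $4\sin^2(\pi j/2n)$, $0\le j<n$. Positive constants $c,C$ may change from line to line.

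## III. PRELIMINARIES

### A. The optimization algorithm

The team minimizes $\phi_\sigma(q)=\sum_i\phi_{i,\sigma}(q_i)$ subject to $\mathbf 1^Tq=d$, where $\sigma$ indexes a finite family of distinct objectives.

**Assumption 1.** Each $\phi_{i,\sigma}$ is $\mu$-strongly convex and has an $L$-Lipschitz derivative, where $\rho:=L/\mu>1$.

Given $0<\underline K\le\overline K$, HiHBM has state $z=(q,p)$ with $\mathbf 1^Tq=d$ and $\mathbf 1^Tp=0$, and dynamics

$$\dot q=p,\qquad \dot p=-\kappa p-\mathcal L\nabla\phi_{\sigma(t)}(q).\tag{1}$$

The damping depends on the *trigger* $p^T\mathcal L\nabla\phi_\sigma(q)$. It equals $\overline K$ if the trigger is positive, equals $\underline K$ if it is negative, and is any value in $[\underline K,\overline K]$ if it is zero. Solutions exist for all $t\ge0$, and along each of them $\kappa$ can be taken measurable in $t$.

### B. Average dwell time and its automaton

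The signal $\sigma$ satisfies the average dwell-time constraint if its number of switches in every interval $[t',t]$ obeys

$$N_\sigma(t',t)\le N_0+\delta(t-t').\tag{2}$$

In that case there is a timer $\tau(t)\in[0,N_0]$ that satisfies $\dot\tau\in[0,\delta]$ between switches and drops by one at each switch [11, Prop. 1.1].

## IV. ONLINE OPTIMIZATION WITH INDEPENDENT CLOCKS

Asset $i$ is *replaced* when $\phi_{i,\sigma(t)}$ changes. A signal is *$(k,T)$-admissible* if the assets can be split into at most $k$ groups such that, within each group, distinct replacement instants are at least $T$ apart. Thus $k=1$ describes synchronized replacements, and $k=n$ only asks that every asset serve for time $T$. Such a signal satisfies (2) with $N_0=k$ and $\delta=k/T$.

Let $T^*(n,k)$ be the infimum of those $T$ for which all solutions of (1) on the relay are bounded, for every family satisfying Assumption 1 and every $(k,T)$-admissible signal.

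**Theorem 1.** *Let Assumption 1 hold on any connected graph, and set*

$$\Gamma(N_0):=\overline K\log\rho\cdot\min\left\{\frac{2\rho^{N_0}}{\underline K^2},\ \frac{2}{\mu\nu}+\frac{3}{\underline K^2}\right\}.$$

*If $\delta\,\Gamma(N_0)<1$, there are $c,C>0$ such that, for every feasible $z^\circ=(q^\circ,0)$, every solution of (1)–(2) satisfies*

$$|z(t)-z^\circ|\le Ce^{-ct}|z(0)-z^\circ|+C\max_\sigma|\mathcal L\nabla\phi_\sigma(q^\circ)|.$$

*In particular, $T^*(n,k)\le k\,\Gamma(k)$.*

The second entry of the minimum is a bound of the classical type [4]. The first does not depend on the graph.

*Proof.* Put $x=q-q^\circ$, $u=-\mathcal L\nabla\phi_\sigma(q^\circ)$, and

$$\psi_\sigma(x)=\phi_\sigma(q^\circ+x)-\phi_\sigma(q^\circ)-x^T\nabla\phi_\sigma(q^\circ).$$

Then $\frac\mu2|x|^2\le\psi_\sigma\le\frac L2|x|^2$ and $x^T\nabla\psi_\sigma\ge\psi_\sigma$. On $\mathbf 1^\perp$ use the inner product $\langle x,p\rangle_*=x^T\mathcal L^\dagger p$.

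We borrow from [12] the multiplier $\vartheta(t)=\int_t^\infty\exp(-\int_t^r\kappa)\,dr$. It lies in $[1/\overline K,1/\underline K]$ and satisfies $\dot\vartheta=\kappa\vartheta-1$. Define

$$E=\psi_\sigma(x)+\tfrac12\|p\|_*^2,\qquad H=\tfrac12\|x\|_*^2+\vartheta\langle x,p\rangle_*.$$

Completing the square gives

$$-\frac{\|p\|_*^2}{2\underline K^2}\le H\le\Big(\frac2{\mu\nu}+\frac1{\underline K^2}\Big)E.\tag{3}$$

At a switch, $H$ is unchanged and $\psi_\sigma$ grows by a factor of at most $\rho$. Between switches,

$$\dot E=-\kappa\|p\|_*^2+\langle u,p\rangle_*,\qquad \dot H\le\vartheta\big(\|p\|_*^2-\psi_\sigma+\langle u,x\rangle_*\big).$$

Hence, for any $w\ge2/\underline K^2$,

$$\dot H+w\dot E\le-E/\overline K+\langle u,\vartheta x+wp\rangle_*.\tag{4}$$

Consider

$$V_1=H+2\underline K^{-2}\rho^\tau E,\qquad V_2=\rho^\tau\big(H+2\underline K^{-2}E\big).$$

By (3), both are comparable to $E$, and neither increases at a switch. Between switches, the timer contributes at most $2\underline K^{-2}\rho^{N_0}E\,\delta\log\rho$ to $\dot V_1$, and at most $V_2\,\delta\log\rho$ to $\dot V_2$. By (3), (4) and $\delta\Gamma(N_0)<1$, one of the two functions satisfies $\dot V\le-cV+C|u|^2$. The estimate follows. ∎

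The same calculation in one dimension, with $\mathcal L$ replaced by $1$, $\psi=\omega x^2/2$, and no switches, gives the following.

**Lemma 1.** *If $\ddot x+\kappa(t)\dot x+\omega x=0$ with $0<\omega\le4$ and $0<\kappa_1\le\kappa(t)\le\kappa_2$, then*

$$|x(t)|+|\dot x(t)|\le C\omega^{-1}e^{-c\omega t}\big(|x(0)|+|\dot x(0)|\big),$$

*where $c,C$ depend only on $\kappa_1,\kappa_2$.*

Our main result is a matching lower bound.

**Theorem 2.** *There is an absolute constant $\rho_0$ with the following property. Suppose $L/\mu\ge\rho_0$, $0<\underline K\le\sqrt L/4$, and $\overline K\ge\underline K$. Then there are $c,C_*>0$, with $c$ independent of $\overline K$, such that the following holds for every relay with $n\ge2$ and $C_*\log n\le k\le n$.*

*There is a periodic $(k,ckn^2)$-admissible signal, using only the local costs $\frac\mu2(q_i-d/n)^2$ and $\frac L2(q_i-d/n)^2$, for which (1) has unbounded solutions starting arbitrarily close to the common equilibrium.*

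The proof is given in Section VI.

**Corollary 1.** *Under the hypotheses of Theorem 2, $T^*(n,1)=O(1)$, and $T^*(n,k)=\Theta(kn^2)$ for $C_*\log n\le k\le n$. In particular,*

$$T^*(n,n)=\Theta(n^3).$$

*If $n$ is a power of two, then for all $k$ between a constant $k_0$ and $n$,*

$$ck\min\{e^{ck},n^2\}\le T^*(n,k)\le Ck\min\{e^{Ck},n^2\}.$$

*Proof.* Since $\nu\ge4/n^2$, Theorems 1 and 2 give everything except the last lower bound when $k<C_*\log n$.

In that case, let $n'$ be the largest power of two with $C_*\log n'\le k$. Then $n'$ divides $n$, and $n'>e^{k/C_*}/2\ge k$ when $k\ge k_0$. Copy the example on $n'$ drones along the long relay in the order $1,\dots,n',n',\dots,1,1,\dots$, placing copies of an asset in the same group. Applied to deviations from equilibrium, copying intertwines the two Laplacians and multiplies the trigger by $n/n'$. It therefore maps solutions to solutions, and $T^*(n,k)\ge ck(n')^2$. ∎

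Theorem 2 also limits the switching rate in [1, Thm. 2]. In our example the Omega-limit set projects onto a single equilibrium. Nevertheless, with $N_0=k$, semiglobal practical stability requires $\delta=O(n^{-2})$, whatever accuracy and initial radius are prescribed.

## V. AN EXAMPLE

Call a drone *stiff* if its cost has curvature $L$, and *soft* if it has curvature $\mu$. The mechanism is easiest to see in the limit $L=1$, $\mu=0$, with no damping. A soft drone then exerts no force.

Let drones $-1,0,2$ be soft and drone $1$ stiff, and suppose drone $0$ is displaced. Replacing drone $0$ by a stiff one sets drones $0$ and $1$ oscillating, which accelerates drone $2$. At time $\pi/\sqrt3$, replace drone $1$ by a soft one, and let drone $2$ coast until time $10$. The initial situation has now moved two places, and a unit displacement has become a displacement of about $4.26$. Repeating this step gives an exponential gain without replacing any drone twice.

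The effect needs momentum. For the first-order flow $\dot q=-\mathcal LA(t)q$ with $A(t)$ positive and diagonal, $\sum_i|q_i|$ is nonincreasing under arbitrary switching.

## VI. THE PROOF OF THEOREM 2

Rescale time so that $L=1$, write $K=\underline K\le1/4$, and move the equilibrium to the origin. A *pattern* is a matrix $A=\operatorname{diag}(a_i)$ with $a_i\in\{\mu,1\}$. System (1) becomes

$$\ddot q+\kappa\dot q+\mathcal LA(t)q=0,$$

and real multiples of solutions are solutions. Let $\gamma_\lambda$ solve $\ddot\gamma+K\dot\gamma+\lambda\gamma=0$ with $\gamma(0)=0$ and $\dot\gamma(0)=1$.

### A. One front on the infinite path

In this subsection and the next, $\mathcal L$ is the Laplacian on $\mathbb Z$. Put $h=10$, $\omega_\lambda=\sqrt{\lambda-K^2/4}$, and $s=\pi/\omega_3\in[1.81,1.82]$.

The *front* is the following schedule $A(t)$. For each $l\in\mathbb Z$:

- site $2l$ changes from soft to stiff at time $lh$;
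- site $2l+1$ changes from stiff to soft at time $lh+s$.

The pattern $A^0=A(0^-)$ alternates, except that sites $-1$ and $0$ are both soft. (This defect resembles the domain wall of [13].) Let $\bar q_i$ be $1$ on the soft sites of $A^0$ and $\mu$ on its stiff sites, so that $\mathcal LA^0\bar q=0$. Define $y(t)\in\ell^2$ by $y=0$ for $t\le0$ and

$$\ddot y+K\dot y+\mathcal LA(t)y=-\mathcal L(A(t)-A^0)\bar q,\qquad y(0)=\dot y(0)=0.\tag{5}$$

The right side has norm $O(1+t)$. Let $U(t,r)$ be the propagator of the homogeneous equation on $\ell^2\times\ell^2$.

To *stop* the front at time $t$ means to carry out immediately the softening of the current period, if it is still pending, and to make no further change. This leaves the pattern $A^t=A(lh^-)$, where $l=\lceil t/h\rceil$. For $r<t$, define

$$w_i(r,t)=\mu\big(a_i(r)/a_i^t-1\big).$$

This equals $1-\mu$ at sites still to be softened, $-\mu(1-\mu)$ at sites still to be stiffened, and zero elsewhere. These values also define $w$ for $\mu=0$. At most $C(1+t-r)$ entries are nonzero.

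**Lemma 2.** *There is an absolute $\mu_0\in(0,1/2]$ such that, for $0<\mu\le\mu_0$ and $0\le K\le1/4$, there are $\beta,c,C>0$ with the following properties.*

*(a) $\|U(t,r)\|\le Ce^{\beta(t-r)}$ for $t\ge r$, and $|y|+|\dot y|+|\ddot y|\le Ce^{\beta t}$.*

*(b) $\int_{t-h}^t|\dot y|^2\ge ce^{2\beta t}$ for all large $t$.*

*(c) $\int_0^t\gamma(t-r)\,w(r,t)^Ty(r)\,dr\ge ce^{\beta t}$ for all large $t$, both for $\gamma=\gamma_0$ and for $\gamma=\dot\gamma_0$.*

*Proof.* Let $(\mathsf Sx)_i=x_{i+2}$ and $M=\mathsf SU(h,0)$, so that $\mathsf S^lU(lh,0)=M^l$.

*Step 1: the case $\mu=0$.* Sites $-1$ and $2$ exert no force during $[0,h)$. Therefore $M$ preserves the states supported on $\{i\le-1\}$, and also those supported on $\{i\le0\}$. It is block triangular with respect to $\{i\le-1\}$, $\{0\}$, $\{i\ge1\}$.

Up to shifts, the powers of the two outer diagonal blocks describe unswitched alternating half-lines. There, each stiff site is an uncoupled oscillator and each soft site is driven by its stiff neighbors. The growth is $O(1+t^2)$, so these blocks have spectral radius at most $1$.

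The middle block $B$ maps $(q_0,p_0)(0)$ to $(q_2,p_2)(h)$ when all other initial data vanish. On $[0,s]$, the combinations $q_0+q_1$ and $q_0-q_1$ solve the oscillator equation with $\lambda=1$ and $\lambda=3$. Moreover, $\ddot q_2+K\dot q_2$ equals $q_1$ on $[0,s)$ and zero on $[s,h)$.

Put $\eta=(\gamma_1-\gamma_3)/2$. The initial data $(0,1)$ and $(1,0)$ give, respectively,

$$q_1=\eta,\qquad q_1=\dot\eta+K\eta=\tfrac12e^{-Kt/2}(\cos\omega_1t-\cos\omega_3t)+\tfrac K2\eta.$$

Both are positive on $(0,s]$, because $\cos x$ and $(\sin x)/x$ decrease on $(0,\pi]$. Hence $B$ has positive entries. For the data $(1,0)$ we have $p_2=\eta$ on $[0,s]$, and $\eta(s)\ge\frac12e^{-0.23}\sin1.82>0.38$. Thus

$$B_{11}\ge0.38\int_0^8e^{-t/4}dt>1.3.$$

The Perron eigenvalue $\Lambda>1.3$ of $B$ is therefore an algebraically simple eigenvalue of $M$, and the rest of the spectrum lies in a strictly smaller disc.

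*Step 2: perturbation.* The operator $M$ is norm continuous in $(K,\mu)$. An isolated simple eigenvalue and its spectral projection $\Pi$ persist continuously under such perturbations, and the remaining spectrum is upper semicontinuous [14, Ch. IV, §3]. The eigenvalue stays real because $M$ is real. By compactness of $[0,1/4]$, for all $\mu$ below an absolute constant we have $\Lambda>1.2$ and $\Lambda^{-l}M^l\to\Pi$. With $\beta=(\log\Lambda)/h$, part (a) follows.

The vectors $Y_l=\mathsf S^l(y,\dot y)(lh)$ satisfy $Y_{l+1}=MY_l+F_l$, where $F_l$ is continuous in $(K,\mu)$ and $|F_l|\le C(1+l)$. Consequently

$$\Lambda^{-l}Y_l\to Z_0:=\sum_{j\ge0}\Lambda^{-j-1}\Pi F_j,$$

and $Z_0$ is continuous in $(K,\mu)$. Let $Z(t)=e^{-\beta t}U(t,0)Z_0$ for $t\in\mathbb R$, and let $\zeta(t)$ be its position component. Then

$$\mathsf SZ(t+h)=Z(t),\qquad e^{-\beta t}(y,\dot y)(t)-Z(t)\to0\quad(t\to\infty).\tag{6}$$

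When $\mu=0$, $Y_l$ is supported on $\{i\le0\}$, and its component $x_l$ at site $0$ obeys $x_{l+1}=B(x_l+(1,0)^T)$. So $Z_0$ is supported on $\{i\le0\}$ and has a positive component at site $0$. By Step 1,

$$\zeta_{2l+1}(r)=0\ \text{ for } r\le lh,\qquad \zeta_{2l+1}(r)>0\ \text{ for } lh<r\le lh+s.\tag{7}$$

By continuity, $Z_0\ne0$ for small $\mu$. The velocity component of $Z$ cannot vanish identically, since $e^{\beta t}\zeta(t)$ would then be constant while its norm grows by $\Lambda$ in each period. This and (6) give (b).

*Step 3: part (c).* By (6), the integral in (c), divided by $e^{\beta t}$, differs by $o(1)$ from the $h$-periodic function

$$I(t)=\int_0^\infty\gamma(u)e^{-\beta u}\,w(t-u,t)^T\zeta(t-u)\,du.$$

For $\mu=0$ the integrand is nonnegative by (7). For $t\in(0,h]$, site $-1$ contributes a positive amount on $t-u\in(-h,-h+s)$, uniformly in $t$ and $K$. As $\mu\to0$, $I$ converges to its value at $\mu=0$, uniformly in $t$ and $K$. Decreasing $\mu_0$ proves (c). ∎

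Set $\rho_0=1/\mu_0$. From now on $K>0$, and constants depend only on $\mu$ and $K$ unless stated otherwise.

### B. Keeping the damping low

A single front may activate the high damping. The trigger is a sum over the whole relay, however, so we can run several fronts out of phase. The trigger of one front is

$$g=-(\ddot y+K\dot y)^T\dot y=-\tfrac12\tfrac{d}{dt}|\dot y|^2-K|\dot y|^2,$$

with $g=0$ for $t\le0$.

**Lemma 3.** *There are $m\in\mathbb N$ and $R,c>0$ such that, with $t_j=jR/m$,*

$$\sum_{j=0}^{m-1}g(t-t_j)\le-c\min\{t,1\}\,e^{2\beta t}\qquad(t\ge0).$$

*Proof.* Between switches, any solution with damping $K$ and its trigger $g$ satisfy

$$\dot g+Kg=p^T\mathcal LAp-|\mathcal LAq|^2.\tag{8}$$

We apply this to $q=\bar q+y$. Since $g(0)=0$ and $\dot g(0^+)=-6(1-\mu)^2<-1$, there is $t_*>0$ with $g(t)\le-t$ on $[0,t_*]$. This proves the claim on that interval, for any $m$ and $R$.

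For $t\ge t_*$, we use

$$-\int_{t-R}^tg\ \ge\ K\int_{t-R}^t|\dot y|^2-\tfrac12|\dot y(t-R)|^2.$$

Choose $R\ge h$ so large that Lemma 2(b) applies for $t\ge R$ and, by Lemma 2(a), the last term is then at most half the preceding one. For $t_*\le t\le R$, the last term vanishes and the integral is at least $\int_0^{t_*}|\dot y|^2>0$. Thus $\int_{t-R}^tg\le-ce^{2\beta t}$ for all $t\ge t_*$.

By (8) and Lemma 2(a), the total variation of $g$ on $(-\infty,t]$, including its jumps, is at most $Ce^{2\beta t}$. The Riemann sum $\frac Rm\sum_jg(t-t_j)$ therefore differs from the integral by at most $CRe^{2\beta t}/m$. Take $m$ large. ∎

### C. The slowest mode of the relay

We return to the finite relay. Let $A$ be a pattern with no two adjacent stiff sites. On $\mathbf 1^\perp$, the matrix $\mathcal LA$ is self-adjoint for the inner product $x^TAy$. Denote its eigenvalues by $\lambda<\lambda'\le\dots\le4$. Let $v$ be the eigenvector for $\lambda$ and put $f=Av$, normalized by $f_1=\mu$.

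**Lemma 4.** *For large $n$,*

$$9\mu/n^2\le\lambda\le21\mu/n^2,\qquad \lambda'\ge39\mu/n^2,\qquad |f_i/\mu-1|\le Ci^2/n^2.$$

*In particular, $|v_i|\le C$ and $c\le f^Tv\le Cn$.*

*Proof.* The numbers $0,\lambda,\lambda',\dots$ are the min-max values of $x^T\mathcal Lx/\sum_ix_i^2/a_i$. The lower bounds follow from $a_i\ge\mu$.

For the upper bound, test on the span of $\mathbf 1$ and $(\cos(\pi(i-\frac12)/n))_i$. There $x^T\mathcal Lx\le\pi^2|x|^2/n^2$. Every adjacent pair contains a soft site and $x$ varies slowly, so the soft sites carry at least $(\frac12-O(1/n))|x|^2$. This gives $\lambda\le(2\pi^2+o(1))\mu/n^2$.

Finally, summing $\mathcal Lf=\lambda A^{-1}f$ gives $f_i-f_{i+1}=\lambda\sum_{j\le i}f_j/a_j$. This shows that the normalization is possible, and that $|f_i-\mu|\le21\,i\,n^{-2}\sum_{j<i}|f_j|$. The discrete Gronwall inequality gives $|f_i|\le e^{21}\mu$, and the stated estimate follows. ∎

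Suppose $\ddot\xi+\kappa(t)\dot\xi+\lambda\xi=0$ with $\kappa\in[K,\overline K]$. The ratio $b=-\dot\xi/\xi$ satisfies

$$\dot b=\lambda-\kappa b+b^2.\tag{9}$$

We have $\dot b\ge\lambda/2$ whenever $b\le\lambda/(2\overline K)$. For large $n$, we also have $\dot b<0$ near $b=2\lambda/K$. Hence the interval

$$J=[\lambda/(2\overline K),\,2\lambda/K]$$

is forward invariant, and it is reached from $[-C,0]$ in time $O(n^2)$.

Call a feasible state *prepared for $A$ with amplitude $\alpha\neq0$* if it equals $\alpha[(v,-bv)+\Delta]$, where $b\in J$ and $|\Delta|\le n^{-3}$.

### D. A sweep along the relay

Let $\epsilon>0$ be small, to be fixed in terms of $\mu$ and $K$. Let $W$ be the largest odd integer not exceeding $\epsilon n/(m+1)$, and put

$$i_j=(j+1)W\quad(0\le j<m),\qquad t_f=\frac{\epsilon k}{100(m+1)}.$$

We take $C_*$ large last, allowing it to depend on $\epsilon$ and $\overline K$. Since $C_*\log n\le k\le n$, this makes $n$ and $t_f$ as large as needed. It also ensures

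$$e^{\beta t_f}\ge n^5,\qquad 10t_f\le W/8,\qquad 2m\lceil t_f/h\rceil\le k.\tag{10}$$

Let $A_0$ be the pattern that alternates except for the soft pairs $(i_j-1,i_j)$. It exists because $W$ is odd.

A *forward sweep* starts a front at site $i_j$ at time $t_j$, for each $j$, and stops all fronts at time $t_f$. It leaves a pattern $A_1$ in which each soft pair has moved by at most $W/8$. The *backward sweep* runs the mirror images of these fronts with the same timing and restores $A_0$.

Both sweeps replace the same assets, each exactly once. There are at most $k$ such assets, and all have index at most $\epsilon n$.

**Lemma 5.** *Let $\epsilon$ be small enough. Start either sweep from a state prepared for its initial pattern with amplitude $1$. Then the solution with constant damping $K$ solves (1) on $[0,t_f]$, and $|z(t_f)|\le Ce^{\beta t_f}$. If $f$ belongs to the final pattern and $\xi=f^Tq$, then*

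$$-\xi(t_f),\ -\dot\xi(t_f)\ \in\ \big[cn^{-2}e^{\beta t_f},\ Cn^{-2}e^{\beta t_f}\big].\tag{11}$$

*Proof.* We treat the forward sweep. The proof for the backward sweep is identical after reflecting the coordinates around each front.

*Step 1: approximation by separate fronts.* Let $\hat q$ be the solution with the same initial state, damping $K$, and the fixed pattern $A_0$.

By (9), the part of $\hat q$ generated by $(v,-bv)$ is $(1+O(1/n))v$ for $t\le n$, and its first two derivatives have norm $O(n^{-3/2})$. The part generated by $\Delta$ is $O(n^{-2})$, because the energy $E$ is nonincreasing and $\nu\ge4/n^2$. By Lemma 4,

$$|\dot{\hat q}|+|\ddot{\hat q}|=O(n^{-3/2}),\qquad \hat q_i=\mu/a_i+O(\epsilon)\quad(i\le\epsilon n),\tag{12}$$

where $a_i$ are the entries of $A_0$.

Let $y^j$ solve (5) on $\mathbb Z$, translated to site $i_j$ and time $t_j$, with $\hat q(t)$ in place of $\bar q$. This is well defined, since the right side uses only sites that have been replaced. By (12) and Lemma 2(a), $y^j$ and its first two derivatives differ from those of the translated $y(t-t_j)$ by $O(\epsilon e^{\beta t})$.

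In the $\ell^2$ norm with weights $e^{|i-i_j|}$, the generator of the homogeneous equation has norm at most $9$, and the source has norm $O(e^{t/5})$. So $y^j$ and its first two derivatives have weighted norm $O(e^{10t})$.

Substitute $\hat q+\sum_jy^j$, restricted to the relay, into the actual equation. The sources cancel the terms produced by $\hat q$. Every remaining term involves entries of some $y^j$ at distance at least $W/2$ from $i_j$. The residual is therefore $O(e^{10t-W/2})$. Gronwall's inequality and (10) give

$$q=\hat q+\sum_jy^j+O(e^{-W/4}),\tag{13}$$

and the same holds for the first two derivatives. The weighted bounds also show that inner products between different $y^j$, or their derivatives, are $O(e^{-W/4})$. The bound on $|z(t_f)|$ follows.

*Step 2: the trigger is negative.* By (12) and (13), the actual trigger is

$$g_n(t)=-(\ddot q+K\dot q)^T\dot q=\sum_jg(t-t_j)+O(\epsilon e^{2\beta t}).$$

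For small $\epsilon$, Lemma 3 makes this negative when $t\ge C_1\epsilon$, where $C_1$ is independent of $\epsilon$. Take $\epsilon$ so small that only site $i=i_0$ has switched before time $C_1\epsilon$.

At time $0^+$, with $\lambda$ and $v$ belonging to $A_0$,

$$g_n(0^+)=-b\big[\lambda|v|^2+(1-\mu)v_i(2v_i-v_{i-1}-v_{i+1})\big]+O(n^{-3}).$$

The bracket is at least $(1-\mu)^2-O(\epsilon)$, and $b\ge9\mu/(2\overline Kn^2)$. Thus $g_n(0^+)<0$ for large $n$.

On $[0,C_1\epsilon]$, we have $|p|=O(\epsilon)$ and $|\mathcal LAq|^2=6(1-\mu)^2+O(\epsilon)$. Equation (8) gives $\dot g_n+Kg_n<0$, so $g_n$ stays negative. Hence (1) selects $\kappa=K$ throughout the sweep.

*Step 3: transfer to the slowest mode.* Now let $\lambda$ and $f$ belong to the final pattern, with entries $a_i'$. Since $(\mathcal Lf)_i=\lambda f_i/a_i'$,

$$\ddot\xi+K\dot\xi+\lambda\xi=-\lambda\sum_i\frac{f_i}{\mu}\cdot\mu\Big(\frac{a_i(t)}{a_i'}-1\Big)q_i.$$

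Only $O(1+t_f-t)$ terms are nonzero, and for these $f_i/\mu=1+O(\epsilon)$. By Step 1, the sum on the right equals

$$\sum_jw(t-t_j,\,t_f-t_j)^Ty(t-t_j)+O\big((1+t_f-t)(\epsilon e^{\beta t}+1)\big).$$

Apply variation of constants, with kernel $\gamma_\lambda$ for $\xi$ and $\dot\gamma_\lambda$ for $\dot\xi$. We have $|\gamma_\lambda(u)|\le u$ and $|\dot\gamma_\lambda|\le1$, and these kernels converge pointwise to $\gamma_0$ and $\dot\gamma_0$ as $n\to\infty$. By dominated convergence against $(1+u)e^{-\beta u}$, replacing them by their limits costs $o(\lambda e^{\beta t_f})$. The initial data contribute $O(n^2)$.

Lemma 2(c) and (10) now show that both $-\xi(t_f)$ and $-\dot\xi(t_f)$ are at least $\lambda e^{\beta t_f}(c-C\epsilon-o(1))$. Lemma 2(a) gives the upper bounds. For small $\epsilon$, this is (11). ∎

### E. The pause between sweeps

Fix $\epsilon$ as in Lemma 5. After a sweep, keep the pattern fixed for time

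$$T=\frac{K\beta t_f\,n^2}{84\mu}.$$

This is a constant multiple of $kn^2$, and the constant does not depend on $\overline K$. The high damping may act during the pause, so we use only that $\kappa(t)\in[K,\overline K]$.

**Lemma 6.** *If $C_*$ is large enough, then at the end of the pause the state is prepared for the current pattern, with an amplitude satisfying $|\alpha|\ge2$.*

*Proof.* Let $A$ be the current pattern. Complete $v$ to an eigenbasis by $A$-orthonormal vectors $v_l$ with eigenvalues $\lambda_l\ge\lambda'$. The coordinates $\xi=f^Tq$ and $\xi_l=v_l^TAq$ solve scalar oscillator equations with the same damping $\kappa(t)$.

By (11), $b=-\dot\xi/\xi$ starts in $[-C,0]$. By (9), it stays in $[-C,2\lambda/K]$, so $\xi$ never vanishes. It lies in $J$ at the end of the pause, because $T/n^2$ is large. Since $2\lambda T/K\le\beta t_f/2$, the final value of $\alpha=\xi/(f^Tv)$ satisfies

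$$|\alpha|\ge cn^{-3}e^{\beta t_f/2}.$$

The ratios $u_l=\xi_l/\xi$ satisfy

$$\ddot u_l+(\kappa-2b)\dot u_l+(\lambda_l-\lambda)u_l=0.$$

Here $\kappa-2b\in[K/2,\overline K+2C]$ and $\lambda_l-\lambda\ge18\mu/n^2$. Initially $|u_l|+|\dot u_l|\le Cn^2$, by Lemma 5. Lemma 1 bounds this quantity at the end of the pause by $C'n^4e^{-c'T/n^2}$, where $c',C'$ may depend on $\overline K$.

Since $f^Tv\le Cn$, the final state is $\alpha[(v,-bv)+\Delta]$ with

$$|\Delta|\le C'n^6e^{-c'T/n^2}.$$

Both $t_f$ and $T/n^2$ are constant multiples of $k\ge C_*\log n$. For large $C_*$, we obtain $|\Delta|\le n^{-3}$ and $|\alpha|\ge2$. ∎

**Proof of Theorem 2.** Repeat the following cycle: forward sweep, pause, backward sweep, pause. This signal is periodic and uses finitely many patterns.

Give each replaced asset its own group, and put the other assets in any of these groups. By (10), there are at most $k$ groups. Successive replacements of an asset are separated by a whole pause, so the signal is $(k,T)$-admissible, with $T=ckn^2$.

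Start from a state prepared for $A_0$, with an arbitrarily small nonzero amplitude. By Lemmas 5 and 6 and homogeneity, each sweep and pause produces another prepared state, whose amplitude is at least twice as large in absolute value. The solution is unbounded. ∎

## VII. CONCLUSIONS

The service life needed for stability depends strongly on how replacements are scheduled. A constant service life suffices on every network if replacements occur at common instants. A life of order $n$ suffices if assets are replaced one at a time at a regular pace, by Theorem 1 with $N_0=1$. Without coordination, a lightly damped relay needs order $n^3$, and raising the upper damping level of HiHBM does not lower this order.

The lower bound is proved only for the path and for condition numbers above an absolute constant, which we have not computed. Whether it holds for every $L/\mu>1$ with sufficiently light damping, and whether $n/\nu$ is the correct order on every graph of bounded degree, remain open.
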